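# Computational sectional thresholds of $\ell_1$-optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an $m\times n$ matrix $A$ and a support of size $k$, can one verify that $\ell_1$-optimization recovers every vector on that support? For Gaussian $A$ with $m$ proportional to $n$, this *sectional* property holds up to linear sparsity. The known polynomial-time tests stop near $k=\sqrt m$. We show that the critical sparsity for verification is $m^{2/3}$.

We construct a certificate that can be checked in time $\mathrm{poly}(n)\exp(O(k^3\log^2n/m^2))$, and we prove three converses with the same exponent. First, for every matrix and almost every support, certificates of our type need level $\Omega(k^3/m^2)$. Second, a failure can be planted in a Gaussian matrix so that polynomials of degree up to a constant times $k^3\log^2(en/m)/m^2$ do not detect it. Third, for $n\ge m^2$, a polynomial-time certifier at $k=m^{2/3+\epsilon}$ would refute the bipartite planted clique conjecture. More generally, for all $k$-sparse vectors inside a known set of $t\le m$ coordinates, the boundary is $k^2t\approx m^2$. The square-root bottleneck is the endpoint $t\approx m$ of this law.

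**Index Terms: Linear systems of equations; $\ell_1$-optimization; sectional thresholds; certification; average-case complexity.**

## 1 Introduction

Consider the under-determined system
$$Ax=y, \tag{1}$$
where $A$ is a real $m\times n$ matrix, $m<n$, and $x$ has at most $k$ nonzero entries. The standard way to look for $x$ is to solve
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y. \tag{2}$$

Three notions of success for (2) are in use. *Weak* recovery concerns one support and one sign pattern. *Sectional* recovery concerns one support and all sign patterns. *Strong* recovery concerns all supports and all sign patterns. Call $A$ Gaussian if its entries are i.i.d. standard normal. For Gaussian $A$ in the linear regime $m=\alpha n$, $k=\beta n$, all three hold with high probability when $\beta$ is small enough in terms of $\alpha$ [10, 19].

Stojnic [20] bounded the sectional threshold from above. To test the bound numerically, he needed to decide whether a *given* matrix succeeds on a *given* support. His bit-flipping algorithm searches for a bad sign pattern. It can prove failure, but an unsuccessful search proves nothing. The exact alternative mentioned in [20] solves $2^k$ convex programs, and the algorithmic study of the problem is deferred there. We take up that study and ask what it costs to prove sectional *success*.

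For weak recovery, linear programming answers this question. For strong recovery, the benchmark is the following classical result.

**Theorem 1** (Coherence certificate [11, 12]). *Let $A$ have unit-norm columns $a_j$, and let $\mu=\max_{j\ne l}|a_j^Ta_l|$. If $k<(1+1/\mu)/2$, then every $k$-sparse $x$ is the unique solution of (2) with $y=Ax$.*

The Welch bound $\mu^2\ge (n-m)/(m(n-1))$ [24] limits this test to $k=O(\sqrt m)$ when $n\ge2m$. The known guarantees for the linear programming test of Juditsky and Nemirovski [14] and the semidefinite test of d'Aspremont and El Ghaoui [7] have the same order. Koiran and Zouzias [15] go further, at a cost of $\exp(\tilde O(k^2/m))$, where $\tilde O$ hides logarithms.

On the negative side, computing the null-space constant is NP-hard [21]. Wang, Berthet and Plan [23] related the certification of restricted isometry to planted subgraph problems. Ding, Kunisky, Wein and Bandeira [9] gave low-degree evidence that the exponent $k^2/m$ is optimal for that task. Specially constructed matrices do pass the square root [3, 16], but such constructions do not verify a given matrix.

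To our knowledge, fixing the support has not led to a better exponent. The standard fixed-support test is Tropp's condition $\max_{j\notin S}\|A_S^\dagger a_j\|_1<1$ [22]. For Gaussian $A$, each vector $A_S^\dagger a_j$ has $k$ entries of size about $m^{-1/2}$, so this test also stops at $\sqrt m$. Results for random supports, such as [6], reach linear sparsity, but they do not say whether the support at hand is one of the good ones.

We work with a definition that contains both the sectional and the strong case. Fix $T\subset\{1,\dots,n\}$ with $|T|=t\ge k$. Call $A$ **$(T,k)$-good** if every $k$-sparse $x$ supported in $T$ is the unique solution of (2) with $y=Ax$. Sectional recovery is the case $t=k$. A **certifier** is an algorithm that accepts only $(T,k)$-good matrices and accepts a Gaussian matrix with probability $1-o(1)$ as $m\to\infty$. We count exact real arithmetic, and allow standard matrix decompositions and Gaussian sampling.

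Our results are as follows.

* There is a certifier with running time $\mathrm{poly}(n)\exp(O(k^2t\log^2n/m^2))$ (Theorem 3). In the sectional case it is polynomial for $k=O(m^{2/3}/\log^{1/3}n)$.
* For any matrix of coherence $\mu$ with $n\ge 2m$, almost all supports of size up to $c\mu^{-4/3}/\log^{1/3}n$ can be certified in polynomial time (Theorem 4).
* The quantity $k^2t/m^2$ cannot be improved within our hierarchy of certificates, whatever the matrix (Theorem 5). It also cannot be improved by low-degree polynomial tests (Theorem 6).
* For $n\ge m^2$, the bipartite planted clique conjecture excludes *all* polynomial-time certifiers once $k^2t\ge m^{2+\epsilon}$ (Theorem 7).

For example, at $k=t=m^{0.7}$ the cost falls from $\exp(\tilde O(m^{0.4}))$ to $\exp(\tilde O(m^{0.1}))$.

Section 2 constructs the certificates. Section 3 proves the converses. Section 4 discusses what the results do and do not settle.

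## 2 Lower-bounding the certifiable sparsity

We first describe a deterministic sufficient condition for recovery and then analyze it for Gaussian matrices. Throughout, $A_T$ is the submatrix of columns indexed by $T$, and logarithms are natural.

### 2.1 Deterministic part

We use the standard null-space characterization [12]: $A$ is $(T,k)$-good if and only if
$$\|w_S\|_1<\|w_{S^c}\|_1\quad\text{for all } w\in\ker A\setminus\{0\}\text{ and all }S\subset T,\ |S|=k. \tag{3}$$

For a symmetric matrix $M$ indexed by $T^c$ and an integer $r\ge2$, put
$$N_r(M)=\max_{\xi_1,\dots,\xi_r\in\{\pm e_j:\,j\in T^c\}}\ \frac1{r(r-1)}\sum_{i\ne i'}\xi_i^TM\xi_{i'} . \tag{4}$$
Repetitions among the $\xi_i$ are allowed. Thus $N_2(M)$ is the largest absolute entry of $M$, and $N_r(M)$ is computed by examining at most $(2n)^r$ tuples. This is the signed version of the bound of Bomze and de Klerk [2] for quadratic forms on the simplex.

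The bound works by Maurey's sampling argument. Given $v$ with $\|v\|_1=1$, draw the $\xi_i$ independently, with $\xi_i=\mathrm{sign}(v_j)e_j$ with probability $|v_j|$. Every term of the sum in (4) has mean $v^TMv$. Hence
$$v^TMv\le N_r(M)\|v\|_1^2\quad\text{for all }v. \tag{5}$$
Drawing the $\xi_i$ from a symmetric law shows also that $N_r(M)\ge0$.

Call $M$ a **level-$r$ certificate** for $(A,T,k)$ if $N_r(M)<1$ and
$$\|w_S\|_1^2\le w_{T^c}^TMw_{T^c}\quad\text{for all }w\in\ker A\text{ and all }S\subset T,\ |S|=k. \tag{6}$$

**Theorem 2** (Quadratic certificates). *If a level-$r$ certificate exists, then $A$ is $(T,k)$-good.*

*Suppose that $A_T$ has full column rank and smallest singular value $\sigma$. Let $\Pi$ be the orthogonal projector onto its range, and let $F=A_{T^c}$. For every $\lambda\ge0$, the matrix*
$$M=\frac{k}{\sigma^2}\,Q,\qquad Q=F^T\big(\Pi-\lambda(I-\Pi)\big)F, \tag{7}$$
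*satisfies (6). Moreover, for all $w\in\mathbb R^n$,*
$$\sqrt k\,\|w_T\|_2\le\sqrt{N_r(M)}\,\|w_{T^c}\|_1+\frac{\sqrt{k(1+\lambda)}}{\sigma}\,\|Aw\|_2. \tag{8}$$

*Proof.* Write $v=w_{T^c}$, and let $w\in\ker A$. If $v=0$, then (6) forces $w=0$. Otherwise (5) and (6) give $\|w_S\|_1<\|v\|_1\le\|w_{S^c}\|_1$. This is (3).

For $w\in\ker A$, the vector $Fv=-A_Tw_T$ lies in the range of $\Pi$. Therefore
$$v^TQv=\|A_Tw_T\|_2^2\ge\sigma^2\|w_T\|_2^2\ge\sigma^2\|w_S\|_1^2/k,$$
which is (6).

For general $w$ we have $(I-\Pi)Fv=(I-\Pi)Aw$, so (5) gives
$$\|\Pi Fv\|_2^2\le\frac{\sigma^2}{k}N_r(M)\|v\|_1^2+\lambda\|(I-\Pi)Aw\|_2^2 .$$
Insert this into $\sigma\|w_T\|_2\le\|\Pi Aw\|_2+\|\Pi Fv\|_2$ and apply Cauchy–Schwarz to obtain (8). $\square$

Inequality (8) is a robust null-space property. The certificate therefore also covers noisy measurements and approximately sparse vectors.

The improvement over earlier tests comes from $\lambda$. With $\lambda=0$ and Gaussian $A$, the diagonal entries of $Q$ are about $t$. For $t=k$ and $r=2$ this leads to $k^2\lesssim m$ once again. The $\lambda$-term vanishes on the null space, but with $\lambda\approx t/(m-t)$ it cancels the mean of the diagonal. Only fluctuations of order $\sqrt t$ remain.

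### 2.2 Probabilistic part

We use two standard estimates.

* [18] A chi-square variable with $q$ degrees of freedom satisfies $P(|\chi_q^2-q|>2\sqrt{qL}+2L)\le2e^{-L}$.
* [8] For a $p\times q$ Gaussian matrix with $p\ge q$, each of the bounds $\sigma_{\min}\ge\sqrt p-\sqrt q-u$ and $\sigma_{\max}\le\sqrt p+\sqrt q+u$ fails with probability at most $e^{-u^2/2}$.

Let $A$ be Gaussian, let $t\le m/16$, and let $2\le r\le m/(256\log 2n)$. Set
$$L=2r\log 2n,\quad q=m-t,\quad \Delta=2\sqrt{tL}+2L,\quad \eta=4\sqrt{L/q},\quad \lambda=\frac{t+\Delta}{q(1-\eta)}. \tag{9}$$
Since $q\ge m/2\ge64L$, we have $\eta\le1/2$ and $2\sqrt{qL}+2L\le\eta q$.

Condition on $A_T$, which is independent of $F$. For fixed $z\neq0$, the ratios $\|\Pi Fz\|_2^2/\|z\|_2^2$ and $\|(I-\Pi)Fz\|_2^2/\|z\|_2^2$ have laws $\chi_t^2$ and $\chi^2_q$. Let $z$ range over the vectors $e_j$ and the nonzero sums $\xi_1+\dots+\xi_r$ of tuples in (4). There are at most $2(2n)^r$ such vectors. With probability at least $1-8(2n)^re^{-L}\ge1-2n^{-2}$, all of them satisfy
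$$\left|\frac{\|\Pi Fz\|_2^2}{\|z\|_2^2}-t\right|\le\Delta,\qquad \left|\frac{\|(I-\Pi) Fz\|_2^2}{\|z\|_2^2}-q\right|\le\eta q. \tag{10}$$

On this event the choice of $\lambda$ gives $z^TQz\le0$ for every such $z$. Taking $z=e_j$ in (10) gives a bound in the other direction:
$$-Q_{jj}\le(t+\Delta)\frac{1+\eta}{1-\eta}-(t-\Delta)\le2\Delta+4\eta(t+\Delta)\le4\Delta+4\eta t\le24\sqrt{tL}+8L.$$
The last step uses $t\le q$. For $z=\xi_1+\dots+\xi_r$ we then have
$$\sum_{i\neq i'}\xi_i^TQ\xi_{i'}=z^TQz-\sum_i\xi_i^TQ\xi_i\le r\,(24\sqrt{tL}+8L).$$
Finally, $\sigma\ge\sqrt m-\sqrt t-\sqrt m/4\ge\sqrt m/2$, except with probability $e^{-m/32}$. Since $r-1\ge r/2$, we obtain
$$N_r(M)\le\frac{8k}{mr}\big(24\sqrt{tL}+8L\big). \tag{11}$$

**Theorem 3** (Certifiable sparsity – lower bound). *Let $A$ be an $m\times n$ Gaussian matrix and let $T$ be fixed. Assume $k\le t\le m/16$ and $2\le r\le m/(256\log2n)$. With probability at least $1-2n^{-2}-e^{-m/32}$, the matrix $M$ given by (7) and (9) satisfies*
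$$N_r(M)\le\frac{300\,k}{m}\left(\sqrt{\frac{t\log2n}{r}}+\log2n\right). \tag{12}$$
*Consequently there are absolute constants $c,C>0$ such that, whenever $k\le t\le m/16$ and $k\log2n\le cm$, there is a certifier with running time*
$$n^C\exp\!\left(C\,\frac{k^2t\log^2n}{m^2}\right).$$
*In particular, sectional recovery can be certified in polynomial time for $k=O(m^{2/3}/\log^{1/3}n)$.*

*Proof.* Substituting $L=2r\log2n$ into (11) gives (12). Now take
$$r=2+\lfloor600^2k^2t\log(2n)/m^2\rfloor .$$
Then $r\log2n\le2cm+600^2c^2t\le m/256$ for small $c$, so this $r$ is admissible. The first term of (12) is less than $1/2$, and the second is at most $300c\le1/2$.

The algorithm accepts if $A_T$ has full column rank and $N_r(M)<1$. By Theorem 2 it never accepts a bad matrix. It takes $(2n)^r\,\mathrm{poly}(n)$ operations. $\square$

### 2.3 Incoherent matrices

The same cancellation occurs when the matrix is fixed and the support is typical. Let $A$ have unit-norm columns and coherence $\mu$. Put $H=A^TA-I$, and let $D_T$ be the diagonal projector onto the coordinates in $T$. Define
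$$\gamma_T=\frac tn\,\mu+\max_{j,l}\left|\Big(H\big(D_T-\tfrac tnI\big)H\Big)_{jl}\right| .$$

**Theorem 4** (Coherence certificate – sectional version). *If $4k\gamma_T<1$, then $A$ is $(T,k)$-good. If $n\ge2m$, then $\gamma_T\le4\mu^2\sqrt{t\log n}$ for all but a fraction $2/n$ of the sets $T$ of size $t$. In that case the test accepts all but a fraction $2/n$ of the supports of any size $k<(256\mu^4\log n)^{-1/3}$.*

*Proof.* A null vector satisfies $Hw=-w$, so $\|w\|_2^2=-w^THw\le\mu\|w\|_1^2$. Hence
$$\|w_T\|_2^2=\tfrac tn\|w\|_2^2+w^TH\big(D_T-\tfrac tnI\big)Hw\le\gamma_T\|w\|_1^2.$$
If $4k\gamma_T<1$ and $w\ne0$, then $\|w_S\|_1\le\sqrt k\|w_T\|_2<\|w\|_1/2$, which is (3).

For uniformly random $T$, the $(j,l)$ entry in $\gamma_T$ is the deviation of $\sum_{i\in T}H_{ji}H_{il}$ from its mean. The summands lie in $[-\mu^2,\mu^2]$. By Hoeffding's inequality for sampling without replacement [13], the absolute deviation exceeds $u$ with probability at most $2\exp(-u^2/(2t\mu^4))$. Take $u=\mu^2\sqrt{6t\log n}$ and sum over the $n^2$ entries.

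For $n\ge 2m$ the Welch bound gives $\mu\ge n^{-1/2}$, so $t\mu/n\le\mu^2\sqrt t$. Adding the two contributions proves the bound on $\gamma_T$. $\square$

## 3 Upper-bounding the certifiable sparsity

We now show in three ways that $k^2t/m^2$ is the right quantity. Throughout this section, $\epsilon\in(0,1)$ is fixed.

### 3.1 Deterministic part

One might hope to do better with a cleverer $M$, or with a specially designed $A$. The next theorem excludes both.

**Theorem 5** (Quadratic certificates – upper bound). *Let $A$ be any $m\times n$ matrix with $n\ge(1+\epsilon)m$, and let $k\le t\le m$. For all but a fraction $4/(\epsilon^2t)$ of the sets $T$ of size $t$, every level-$r$ certificate for $(A,T,k)$ has*
$$r\ge2^{-14}\epsilon^4\,\frac{k^2t}{m^2}.$$

*Proof.* We first show that every level-$r$ certificate satisfies
$$\|Mw_{T^c}\|_\infty\le4\sqrt r\,\|w_{T^c}\|_1\quad\text{for all }w\in\ker A. \tag{13}$$
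In (4), take all $\xi_i\in\{\pm e_j\}$, with signs summing to $0$ or $1$. The sum in (4) is then $-rM_{jj}$ or $-(r-1)M_{jj}$. It is less than $r(r-1)$, so $M_{jj}>-r$.

Let $v=w_{T^c}$, normalized so that $\|v\|_1=1$, and let $h=\lfloor\sqrt r\rfloor$. Take $h$ of the $\xi_i$ equal to $e_j$, or all $h$ equal to $-e_j$. Sample the others from $v$ as in the proof of (5). Taking expectations gives
$$h(h-1)M_{jj}\pm2h(r-h)(Mv)_j+(r-h)(r-h-1)\,v^TMv\le r^2 .$$
The first term is at least $-r^2$, and the third is nonnegative by (6). Since $h\ge\sqrt r/2$ and $r-h\ge r/2$, we obtain (13).

Next we construct a random null vector that is large on $T$ but has small covariance. Choose a uniform set $U$ of $N=\lceil(1+\epsilon)m\rceil\le2m$ coordinates, and then a uniform $T\subset U$ of size $t$. The set $T$ is then uniform among all $t$-sets. Let $P$ be the orthogonal projector onto the null vectors of $A$ supported in $U$.

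The numbers $P_{ii}$ lie in $[0,1]$, and their average over $U$ is at least $1-m/N\ge\epsilon/2$. Given $U$, their average over $T$ has the same mean and variance at most $1/(4t)$. By Chebyshev's inequality, all but a fraction $4/(\epsilon^2t)$ of the sets $T$ lie in some $U$ for which
$$\frac1t\sum_{i\in T}P_{ii}\ge\frac\epsilon4 .$$
Fix such $T$ and $U$.

Let $S$ be a uniform $k$-subset of $T$. Let $\zeta$ have independent uniform signs on $S$ and zeros elsewhere, and put $w=P\zeta$. Then $E\|w_S\|_1\ge E\,\zeta^TP\zeta\ge\epsilon k/4$.

The covariance $W=Eww^T=\frac ktPD_TP$ is supported on $U\times U$ and has Frobenius norm at most $k/\sqrt t$. Its columns belong to $\ker A$. Applying (6) to $w$, and then (13) to the columns of $W$, gives
$$\frac{\epsilon^2k^2}{16}\le E\|w_S\|_1^2\le\sum_{j,l\in T^c}M_{jl}W_{lj}\le4\sqrt r\sum_{j,l}|W_{lj}|\le4\sqrt r\cdot 2m\cdot\frac k{\sqrt t}.$$
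Rearranging completes the proof. $\square$

### 3.2 Probabilistic part

A certifier distinguishes Gaussian matrices from any distribution of bad matrices. We construct a distribution of bad matrices that low-degree polynomials cannot separate from the Gaussian one.

The strategy of hiding a vector by a negative covariance spike is due to [1], and [9] used it with a sparse vector. In our setting the planted vector must have most of its $\ell_1$-norm on $T$, which the tester knows. We therefore give it two parts. The part on $T$ has small Euclidean norm but is spread over $k$ coordinates. The part off $T$ carries almost all the Euclidean norm and is much sparser.

Let $\mathbb Q$ be the law of an $m\times n$ Gaussian matrix, and write $\ell=\log(en/m)$.

**Theorem 6** (Low-degree tests – upper bound). *There is $c=c(\epsilon)>0$ with the following property. Suppose that $m\to\infty$, $(1+\epsilon)m\le n\le m^{1/\epsilon}$, $k\le t\le cm/\ell$, and*
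$$D:=c\,\frac{k^2t\,\ell^2}{m^2}\ge2.$$
*Then there is a law $\mathbb P$ on $m\times n$ matrices such that:*

1. *With $\mathbb P$-probability $1-o(1)$, the matrix $A$ is not $(T,k)$-good.*
2. *For large $m$, every polynomial $f$ of degree at most $D$ in the entries of $A$ satisfies*
$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le\sqrt{6/\epsilon}\;\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

*Proof.* **The planted law.** Put
$$\delta^2=c^{1/4}\sqrt{t/m},\qquad s=\lfloor\delta^2k/4\rfloor .$$
Since $D\ge2$ and $\ell=O(\log m)$, we have $\delta^2k\to\infty$. Thus $s\ge\delta^2k/8\geq 1$ for large $m$.

Fix $k$ disjoint blocks of size $q_1=\lfloor t/k\rfloor$ in $T$, and $s$ disjoint blocks of size $q_2=\lfloor(n-t)/s\rfloor$ in $T^c$. Independently in each block, choose one uniform coordinate and one uniform sign. Give the chosen coordinates magnitude $\delta/\sqrt k$ in $T$ and $\sqrt{(1-\delta^2)/s}$ in $T^c$. Set all other coordinates to zero. This defines a random unit vector $w$. Given $w$, draw the rows of $A$ independently from $N(0,I-\theta ww^T)$, where $\theta=1-m^{-2}$.

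**Failure of recovery.** With probability $1-o(1)$ we have $\|Aw\|_2\le2/\sqrt m$. The restriction of $A$ to $w^\perp$ is an $m\times(n-1)$ Gaussian matrix. Hence, with probability $1-o(1)$, the $m$-th singular value of $A$ is at least $c'\sqrt n$, where $c'=c'(\epsilon)>0$. On these events
$$\|A^\dagger Aw\|_1\le\sqrt n\,\|A^\dagger Aw\|_2=o(1).$$
For $S=T\cap\mathrm{supp}\,w$ we have $\|w_S\|_1=\delta\sqrt k\ge2\sqrt s$ and $\|w_{S^c}\|_1\le\sqrt s$. The null vector $w-A^\dagger Aw$ therefore violates (3).

**The likelihood ratio.** We recall the Hermite computation of [1]. Given $w$, the likelihood ratio of a single row $a$ is
$$\sum_{d\ge0}\frac{(-\theta)^d}{2^dd!}\mathrm{He}_{2d}(a^Tw).$$
Let $w'$ be an independent copy of $w$, and put $R=w^Tw'$. The degree-$2d$ terms for $w$ and $w'$ have inner product $\binom{2d}{d}4^{-d}(\theta R)^{2d}$. This is the corresponding term in the series of $(1-\theta^2R^2)^{-1/2}$.

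Let $\mathcal L^{\le D}$ be the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ in $L^2(\mathbb Q)$. Multiplying over the $m$ rows gives
$$\|\mathcal L^{\le D}-1\|^2=\sum_{1\le d\le D/2}b_d\,\theta^{2d}\,ER^{2d}, \tag{14}$$
where $b_d$ is the coefficient of $u^d$ in $(1-u)^{-m/2}$. In particular,
$$b_d=\frac1{d!}\prod_{i=0}^{d-1}\Big(\frac m2+i\Big)\le\Big(\frac{e(m+2d)}{2d}\Big)^d .$$
By Cauchy–Schwarz it suffices to bound (14) by $6/\epsilon$.

Fix $1\le d\le D/2$ and set $\omega=\sqrt{2d(m+2d)}$. We have $R^{2d}\le(2d/(e\omega))^{2d}e^{\omega|R|}$, and $R$ is symmetric. Therefore
$$b_d\,ER^{2d}\le2e^{-d}\,Ee^{\omega R}. \tag{15}$$

Each block contributes an independent symmetric term to $R$. For a block in $T$, this term is nonzero with probability $1/q_1$ and then has magnitude $\delta^2/k$. For a block in $T^c$, it is nonzero with probability $1/q_2$ and then has magnitude at most $1/s$. Use $\cosh u-1\le u^2e^{u}/2$ for $u\ge0$, together with $kq_1\ge t/2$ and $sq_2\ge n-t-s\ge(1-2c)n$. We get
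$$\log Ee^{\omega R}\le d(m+2d)\left(\frac{2\delta^4}{t}e^{\omega\delta^2/k}+\frac{e^{\omega/s}}{(1-2c)n}\right). \tag{16}$$

The assumption $k\le t\le cm/\ell$ gives $D\le cm$. Hence $\omega^2\le2Dm=2ck^2t\ell^2/m$. For small $c$ it follows that
$$\frac{\omega\delta^2}{k}\le\sqrt2\,c^{3/4}\frac{t\ell}{m}\le1,\qquad \frac\omega s\le\rho\,\ell,\quad\text{where }\rho=12c^{1/4}<1.$$
Since $m/n\le 1/(1+\epsilon)$, the right side of (16) is at most
$$d\left(11\sqrt c+\frac{1+c}{1-2c}\,e^{\rho}(1+\epsilon)^{-(1-\rho)}\right).$$
As $c\to0$, the bracket tends to $1/(1+\epsilon)<1-\epsilon/3$. Choose $c$ so that it is at most $1-\epsilon/3$. By (15), the sum (14) is then at most $2\sum_{d\ge1}e^{-\epsilon d/3}\le6/\epsilon$. $\square$

**Remark.** When $n\ge m^{1+\epsilon}$, the degree in Theorem 6 equals the exponent in Theorem 3 up to a constant factor, logarithms included.

Theorem 6 also covers the linear regime. A matrix that is bad for $(T',k')$ is bad for every $(T,k)$ with $T\supset T'$ and $k\ge k'$. So for $m=\alpha n$ and $k=t=\beta n$, with any fixed $0<\beta\le\alpha<1$, its conclusions hold with $D=\Omega(n)$.

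### 3.3 General polynomial-time algorithms

To address arbitrary algorithms we need a hardness assumption. In the *bipartite planted clique* problem, one observes $Z\in\{\pm1\}^{a\times b}$. Under the null hypothesis its entries are independent uniform signs. Under the alternative, uniformly random sets $\mathcal I$ of $a_0$ rows and $\mathcal J$ of $b_0$ columns are chosen, and the entries in $\mathcal I\times \mathcal J$ are overwritten by $+1$.

**Conjecture** (Bipartite planted clique [4]). *Suppose that $a$ and $b$ are polynomially related, $a_0=o(\sqrt a)$ and $b_0=o(\sqrt b)$. Then no randomized polynomial-time test has both error probabilities tending to zero.*

We use the conjecture only with $a_0/\sqrt a$ and $b_0/\sqrt b$ polynomially small.

A planted clique creates an unusually *large* sum of columns, whereas (3) concerns null vectors. We bridge the two by steering that sum into the range of $A_T$. There it is cancelled by a $k$-sparse vector of large $\ell_1$-norm.

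**Theorem 7** (Certifiable sparsity – upper bound). *Assume the bipartite planted clique conjecture. Let $m^2\le n\le m^{O(1)}$, $k\le t\le m$ and $k^2t\ge m^{2+\epsilon}$. Then there is no polynomial-time certifier.*

*Together with Theorem 3, this shows that for such $n$ the polynomial-time threshold for certifying sectional recovery is $k=m^{2/3+o(1)}$.*

*Proof.* **Parameters.** Let $\gamma=\epsilon/10$, and let $a$ be the largest power of two not exceeding $t$. Put
$$b=\lfloor m^2/2\rfloor,\qquad a_0=\lfloor\sqrt t\,m^{-\gamma}\rfloor,\qquad b_0=\lfloor m^{1-\gamma}\rfloor .$$
Since $m^{2/3}\le t\le m$, we have $a_0\to\infty$, and these parameters fall under the conjecture.

Let $h$ be the largest power of two not exceeding $k/(a_0\log m)$. This ratio is at least $m^{\epsilon/2}/\log m$ and at most $t$. Hence, for large $m$, $h\geq 1$ and $h$ divides $a$. Let $O$ be the $a\times a$ block-diagonal orthogonal matrix whose blocks are $h\times h$ Hadamard matrices with entries $\pm h^{-1/2}$.

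**The reduction.** All auxiliary Gaussian variables below are sampled independently. The first step follows the sign decomposition of [23]. The spreading in the second step is in the spirit of reflection cloning [5].

1. Multiply each entry of $Z$ by the absolute value of a standard normal. Call the result $Y_0$.
2. Form the $t\times b$ matrix $Y$ by appending $t-a$ Gaussian rows to $OY_0$.
3. Sample Gaussian matrices $A_T$ of size $m\times t$ and $G$ of size $m\times b$. Put $B=A_T/\|A_T\|$, where $\|\cdot\|$ is the operator norm, and set
$$F_1=BY+(I-BB^T)^{1/2}G.$$
4. Output $A=[A_T,\ F_1,\ F_2,\ F_3]$, with the first block in the positions $T$. Here $F_2$ is $m\times2m$ Gaussian, and $F_3$ fills the remaining columns with Gaussian entries.

Under the null hypothesis, $Y$ is Gaussian. Given $A_T$, the columns of $F_1$ are independent centered normal vectors with covariance $BB^T+(I-BB^T)=I$. Thus $A$ is exactly Gaussian, and a certifier accepts it with probability $1-o(1)$. It remains to show that, under the alternative, $A$ is bad with probability $1-o(1)$.

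**A sparse vector on $T$.** Let $z\in\mathbb R^t$ be $O\mathbf 1_{\mathcal I}$ padded with zeros. It has at most $a_0h\le k$ nonzero entries.

Consider a block that meets $\mathcal I$. Applying the inverse Hadamard matrix to the restriction of $z$ to this block produces an entry equal to $1$. So that restriction has $\ell_1$-norm at least $\sqrt h$.

The expected number of pairs of elements of $\mathcal I$ in a common block is at most $a_0^2h/(2a)\le a_0/\log m$. By Markov's inequality, $\mathcal I$ meets at least $a_0/2$ blocks with probability $1-o(1)$. In that case
$$\|z\|_1^2\ge\frac{a_0^2h}{4}\ge\frac{a_0k}{8\log m}. \tag{17}$$

**A null vector.** Put $\nu=\sqrt{2/\pi}\,b_0$. Given $\mathcal I$ and $\mathcal J$, the vector $Y\mathbf 1_{\mathcal J}$ has mean $\nu z$ and total variance at most $tb_0$. Hence the residual
$$g=F_1\mathbf 1_{\mathcal J}-\nu Bz=B(Y\mathbf 1_{\mathcal J}-\nu z)+(I-BB^T)^{1/2}G\mathbf 1_{\mathcal J}$$
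satisfies $E\|g\|_2^2\le(t+m)b_0$. With probability $1-o(1)$ we therefore have
$$\|g\|_2^2\le mb_0\log m,\qquad\|A_T\|\le3\sqrt m,\qquad\sigma_{m}(F_2)\ge\sqrt m/3,$$
where $\sigma_m$ is the $m$-th singular value. Define
$$w=\left(\frac{\nu z}{\|A_T\|},\ -\mathbf 1_{\mathcal J},\ F_2^\dagger g,\ 0\right).$$
Then $Aw=\nu Bz-F_1\mathbf 1_{\mathcal J}+g=0$. Moreover,
$$\|w_{T^c}\|_1\le b_0+\sqrt{2m}\,\|F_2^\dagger g\|_2\le6\sqrt{mb_0\log m},\qquad \|w_T\|_1\ge\frac{\nu\|z\|_1}{3\sqrt m}.$$
By (17) and $k\sqrt t\ge m^{1+\epsilon/2}$, there are absolute constants $c_1,c_2>0$ such that
$$\frac{\|w_T\|_1^2}{\|w_{T^c}\|_1^2}\ge c_1\frac{k\,a_0b_0}{m^2\log^2m}\ge c_2\frac{m^{\epsilon/2-2\gamma}}{\log^2m}\longrightarrow\infty .$$
Since $w_T$ is $k$-sparse, (3) fails, and a certifier must reject $A$. A polynomial-time certifier would thus give a polynomial-time test with vanishing errors, contrary to the conjecture. $\square$

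## 4 Discussion

For Gaussian matrices in the linear regime, the weak, sectional and strong thresholds differ only by constant factors. The sparsities at which they can be efficiently verified scale differently. Weak recovery can be verified up to its true threshold, and the known tests for strong recovery stop near $m^{1/2}$. Our results place sectional recovery at $m^{2/3}$. The law $k^2t\approx m^2$ connects the last two exponents and measures how much partial knowledge of the support helps a verifier.

The three converses have different scopes. Theorems 5 and 6 are unconditional and include the linear regime, but each concerns a restricted class of methods. Low-degree bounds are commonly read as evidence about general running time [17], but they do not prove such a statement. Theorem 7 covers every polynomial-time algorithm, but it rests on a conjecture and needs $n\ge m^2$. We do not know a reduction from planted clique that works when $n=O(m)$.

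Finally, the results bear on the numerical method of [20], which can establish failure but not success. At any linear sparsity, however far below the sectional threshold, a quadratic certificate needs level $\Omega(n)$ on almost every support. There are also failing matrices that polynomials of degree $\Omega(n)$ cannot separate from Gaussian ones. This is evidence that, in the linear regime, the exponential cost of enumerating the $2^k$ sign patterns cannot be avoided.
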